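# Unsupervised Domain Adaptation for Extra Features Under an Arbitrary Invertible Shift: A Sharp Smoothness Threshold for Generic Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for unsupervised domain adaptation usually restrict the map between the domains, for example to an optimal transport (OT) map. In this paper, it is shown that unlabeled extra features in the target domain can replace this restriction. We consider binary labels and $d$ common features that undergo an arbitrary unknown invertible shift. The target feature density has Sobolev smoothness $\gamma>(d+1)(d+2)/2$ in the common features, and the labeling rule has smoothness $\beta$.

Suppose that $\beta>\gamma+(d-1)/2$ and that class proportions are preserved. Then, for almost every conditional distribution of the extra features, in the sense of prevalence, the rule is identified wherever it depends on the extra features. If $\beta<\gamma+(d-1)/2$, this statement fails for every such distribution.

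Above the threshold, class proportions may also change if the rule depends on the extra features everywhere, or if the rules are deterministic and the support is connected. In the first of these cases, under a mild regularity condition in the extra features, we bound the excess target risk of a one-dimensional OT estimator by a power of two standard estimation errors.

## 1 Introduction

In unsupervised domain adaptation, a learner receives labeled data from a source distribution $\mathcal P_S$ and must classify unlabeled data from a target distribution $\mathcal P_T$. Aritake and Hino (2022) studied the case in which the target domain has extra features. Their example is activity recognition: accelerometers are available in both domains, with shifted readings, and gyroscopes are added in the target domain.

This problem contains two difficulties. The extra features are never observed together with a label, and the correspondence between the common features of the two domains is unknown. Aritake and Hino address both by OT with pseudo-labels. Their learning bound contains the distance between the estimated and true target distributions, and they leave open when that distance can be made small. Behind this lies a question that does not depend on the algorithm: when do the two datasets determine the target classifier?

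We study this question with no assumption on the map between the domains except invertibility. The map may be discontinuous, and the source features may lie in a different space. Their geometry is then useless. What survives is the distribution of the source posterior probability, a single probability measure on $[0,1]$. It may seem impossible to recover a nonparametric function of many variables from this measure. We show that it is possible when the labeling rule is sufficiently smoother than the conditional distribution of the extra features, which we call the *design*.

Let $d$ be the number of common features. Let $\gamma$ and $\beta$ be the Sobolev smoothness, in these features, of the feature density and of the rule. Assume $\gamma>(d+1)(d+2)/2$ and put

$$\beta^*=\gamma+\frac{d-1}{2}.$$

Our contributions are the following.

1. For $\beta>\beta^*$ and equal class proportions, almost every design identifies all rules simultaneously, wherever they depend on the extra features. The recovery is Hölder stable in a weak norm. Unknown class proportions are allowed for rules that depend on the extra features everywhere, and for deterministic rules on a connected support (Theorem 1).
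2. For $\beta<\beta^*$, every design admits two noisy rules that have different Bayes classifiers and produce identical data (Theorem 2). The threshold for a known shift is $\gamma$, so not knowing the shift costs exactly $(d-1)/2$ derivatives.
3. Above the threshold and for almost every design, we derive a learning bound with no domain discrepancy term. It applies to rules that depend on the extra features everywhere and are mildly regular in them (Theorem 3).

Section 2 reviews earlier work. Section 3 defines the problem and the estimator, and Section 4 states the results. Section 5 discusses their limitations. All proofs are in the appendix.

## 2 Related Work

### 2.1 Domain Adaptation

Unsupervised adaptation is impossible without assumptions (Ben-David et al., 2010). Existing identifiability results constrain the shift or add information:

- Zhang et al. (2013) use location-scale shifts.
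- Gulrajani and Hashimoto (2022) use restricted families of maps, such as linear ones.
- Kong et al. (2022) use several source domains.
- Shrestha et al. (2026) use a sparse Jacobian and an aligned pair.
- For different feature spaces, Kwon and Ham (2026) use paired features and some target labels.

We use one source domain, no aligned pair and no target label. Our assumptions of smoothness and genericity concern only the target domain.

Without a shift, our problem is one of data combination. It is in general only partially identified (Cross and Manski, 2002; D'Haultfœuille et al., 2022), and point identification is usually obtained from exclusion restrictions. The idea that a rough regressor can be separated from a smooth nuisance comes from work on spatial confounding (Paciorek, 2010). Datta and Stein (2025) give smoothness conditions for estimating a constant slope in that setting. There, the regressor and the response are observed at known common locations, which is the correspondence that our shift removes.

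### 2.2 Optimal Transport in Domain Adaptation

Courty et al. (2017) introduced joint distribution optimal transport (JDOT), and Aritake and Hino (2022) adapted it to extra features. The latter conjecture that the success of their iterations depends on the decision boundary being linear in the extra features. Theorem 1 shows that linearity is not needed for identification.

Our estimator transports posterior probabilities instead of features. The distribution of the posterior is the classical invariant of a statistical experiment (Blackwell, 1953). Rigollet and Weed (2019) used minimum Wasserstein estimation to recover a monotone function of one variable from uncoupled data.

### 2.3 Generic Injectivity and Projections

Our proof of Theorem 1 compares a covering number with a small-ball probability, as in the embedding theorems of Sauer et al. (1991) and Hunt and Kaloshin (1999). Those theorems concern finite-dimensional sets, whereas our class of rules is infinite-dimensional. We also use the quantitative Sard theorem of Yomdin (1983).

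The exponent $(d-1)/2$ is the order of smoothing of the Radon transform (Natterer, 1986). The averaging argument for Theorem 2 is a variant of the Fourier method for projection theorems (Kaufman, 1968; Peres and Schlag, 2000).

## 3 Problem Formulation

### 3.1 Source and Target Domains

The target common features $X$ lie in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and have density $q$. We allow $q$ to vanish, so compactly supported Euclidean features are included. The extra features $Z$ lie in a probability space $(\mathcal Z,\nu)$.

The *design* is the conditional density $p(z\mid x)$ of $Z$ with respect to $\nu$. The *rule* is $f(x,z)=\mathcal P_T(Y=1\mid x,z)$, where $Y\in\{0,1\}$. A rule is *deterministic* if its values lie in $\{0,1\}$. The posterior given the common features is

$$\eta_f(x)=\int f(x,z)\,p(z\mid x)\,d\nu(z).\tag{1}$$

A *shift* is a pair $(\mathcal T,\lambda)$. Here, $\mathcal T$ is a measurable map from $\mathbb T^d$ to a standard Borel space that is injective outside a $q$-null set, and $\lambda>0$. The source distribution is obtained by reweighting the law of $(X,Y)$ proportionally to $\lambda^Y$ and replacing $X$ by $\mathcal T(X)$. Class proportions are preserved when $\lambda=1$.

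The learner observes $N_s$ labeled source samples and $N_t$ samples of $(X,Z)$. Neither $f$ nor the shift is known.

### 3.2 Optimal Transport Between Posterior Distributions

Define

$$w_\lambda(s)=\lambda s+1-s,\qquad h_\lambda(s)=\frac{\lambda s}{w_\lambda(s)}.$$

By Bayes' formula and injectivity, the source posterior $\eta_S$ satisfies $\eta_S(\mathcal T(x))=h_\lambda(\eta_f(x))$. Its distribution $\mu_{f,\lambda}$ under $\mathcal P_S$ is therefore given by

$$\int\varphi\,d\mu_{f,\lambda}=\zeta\int q\,w_\lambda(\eta_f)\,\varphi(h_\lambda(\eta_f))\,dx,\qquad \zeta^{-1}=\int q\,w_\lambda(\eta_f)\,dx.\tag{2}$$

The left-hand side can be estimated from source data. For a candidate $(f,\lambda)$, the right-hand side can be estimated from unlabeled target data. The map $\mathcal T$ does not appear. This suggests matching the two sides in the Wasserstein distance $W_1$ on $[0,1]$.

**Algorithm 1.** The inputs are the two datasets, a set of rules and a number $M\ge1$.

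1. Fit a $[0,1]$-valued estimate $\hat\eta_S$ on half of the source data. Let $\hat\mu_S$ be the empirical distribution of its values on the other half.
2. Fit a probability density $\hat q(x)\hat p(z\mid x)$ to the target data. Define $\hat\mu_{f,\lambda}$ by substituting it into (1) and (2).
3. Choose $(\hat f,\hat\lambda)$ that minimizes $W_1(\hat\mu_{f,\lambda},\hat\mu_S)$ to within $N_s^{-1/2}$, over the given rules and $\lambda\in[1/M,M]$.
4. Output the classifier $\mathbf 1\{\hat f>1/2\}$.

## 4 Theoretical Justification and Analysis

Write $H^s$ for the Sobolev space on $\mathbb T^d$. Fix $\beta>0$, $A_0\ge0$ and $A>A_0+\beta/d$. The following conditions are assumed throughout.

- We have $\gamma>(d+1)(d+2)/2$, and $q\in H^\gamma$ is a fixed probability density.
- The space $L^2(\nu)$ has a finite or countable orthonormal basis $\psi_0=1,\psi_1,\dots$, with at least two elements and with $\|\psi_j\|_\infty\le C(1+j)^{A_0}$.
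- Designs are bounded away from zero and have the form $p(z\mid x)=1+\sum_{j\ge1}p_j(x)\psi_j(z)$. The sequence $(p_j)$ lies in the Banach space $\mathcal D$ with norm
$$\|p\|=\sum_{j\ge1}(1+j)^A\|p_j\|_{H^\gamma}.$$
- Every rule lies in $\mathcal F_M$ for some $M$. This is the set of $[0,1]$-valued $f$ whose coefficients $f_j(x)=\int f(x,z)\psi_j(z)\,d\nu(z)$ satisfy $\|f_j\|_{H^\beta}\le M(1+j)^{A_0}$ for all $j\ge0$.

For categorical extra features, these are ordinary Sobolev conditions in $x$. For $\mathcal Z=[0,1]^k$, one can take products of Legendre polynomials, ordered by degree. If $A_0$ is large, the rules then include $\mathbf 1\{z_1>g(x,z_2,\dots,z_k)\}$ for every smooth $g$ with values in $(0,1)$. They also include rules with several disjoint boundaries of this form.

**Definition 1** (Prevalence; Hunt et al., 1992). A Borel set $\mathcal G\subset\mathcal D$ is *prevalent* if there is a random element $G$ of $\mathcal D$ such that $\Pr(p^0+G\in\mathcal G)=1$ for every $p^0\in\mathcal D$. A property holds for *almost every design* if it holds for all designs in some prevalent set.

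In finite dimensions, prevalence means full Lebesgue measure. Prevalent sets are dense, and the designs form a nonempty open subset of $\mathcal D$.

With $\omega_j=(1+j)^{-A-2}$, define

$$\Delta_f(x)=\sup_{j\ge1}\omega_j|f_j(x)|,\qquad |f|_x=\max\{|f_0(x)|,\Delta_f(x)\}.$$

Thus $\Delta_f(x)>0$ means that the label depends on the extra features at $x$, and $|f|_x$ is a weak norm of $f(x,\cdot)$.

### 4.1 Identifiability Above the Threshold

**Theorem 1.** *Let $\beta>\beta^*$. There is $\kappa=\kappa(d,\gamma,\beta)\in(0,1]$ such that almost every design has the following properties.*

*(i) For every $M$ there is $C$ such that, for all $f,\tilde f\in\mathcal F_M$ and all $x$,*

$$\min\{q(x),\,\Delta_f(x),\,|f-\tilde f|_x\}\le C\,W_1(\mu_{f,1},\mu_{\tilde f,1})^\kappa.$$

*(ii) Suppose that $\{q>0\}$ is connected and that $f,\tilde f$ are deterministic rules. If $\mu_{f,\lambda}=\mu_{\tilde f,\tilde\lambda}$ for some $\lambda,\tilde\lambda>0$, then $f=\tilde f$ almost surely in the target domain.*

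*(iii) Suppose that $f\in\mathcal F_M$ and that $\Delta_f>0$ on the closed support of $q$. Then there is $C$ such that, for all $\tilde f\in\mathcal F_M$ and $\lambda,\tilde\lambda\in[1/M,M]$,*

$$\int q(x)\,|f-\tilde f|_x\,dx\le C\,W_1(\mu_{f,\lambda},\mu_{\tilde f,\tilde\lambda})^\kappa.$$

The exceptional set of designs does not depend on the rules or the shifts, so an adversary may choose these after seeing the design. The term $\Delta_f$ cannot be dropped from (i). If $q$ is uniform and $f$ does not depend on $z$, all translates of $f$ have the same posterior distribution. In this case, identification is impossible without informative extra features.

The mechanism can be described informally. Fluctuations of the design at scale $1/\xi$ have size $\xi^{-\gamma}$. A level set of $\eta_f$ crosses about $\xi^{d-1}$ cells of that scale. After averaging over these cells, the fluctuations leave a trace of size $\xi^{-\gamma-(d-1)/2}$ in the distribution function of $\eta_f(X)$. A competing rule can imitate this trace only up to size $\xi^{-\beta}$.

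Theorem 1 also gives a condition under which the population objective of Aritake and Hino (2022) has the correct minimizer. Work in the setting of (ii) with Euclidean features. Let $\lambda=1$, and let $\mathcal T$ be the quadratic OT map. With their cost $\alpha\|x-x'\|^2+\mathbf 1\{y\ne y'\}$, every deterministic rule $\tilde f$ costs at least $\alpha$ times the optimal cost between the common features. The true rule attains this value. By uniqueness of the quadratic OT plan (Brenier, 1991), equality forces $(\mathcal T(X),\tilde f(X,Z))\sim\mathcal P_S$. Hence $\tilde f=f$ by (ii).

### 4.2 Impossibility Below the Threshold

**Theorem 2.** *Let $\beta<\beta^*$. For every design there are rules $f,\tilde f$ and respective shifts, both with $\lambda=1$, such that*

- *the two source distributions are identical;*
- *$f$ depends on the extra features on a set of positive probability, and $\tilde f$ does not depend on them;*
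- *$(f-\frac12)(\tilde f-\frac12)<0$ with positive target probability.*

*Consequently, Theorem 1(i) fails. Moreover, there is $c>0$ such that every learner, at every sample size, has expected excess target risk at least $c$ in one of the two problems.*

When the shift is known, the learner can recover the function $\eta_f$ itself. Proposition 1 in the appendix shows that this identifies $f$ for almost every design if $\beta>\gamma$. If $\beta\le\gamma$, then $\tilde f(x,z)=\eta_f(x)$ is an indistinguishable rule whenever $f$ has smooth coefficients, only finitely many of which are nonzero. The difference between the two thresholds is thus $(d-1)/2$.

### 4.3 Learning Bound on the Target Domain

Let $\mathcal F_M^\circ$ be the set of $f\in\mathcal F_M$ such that $\sum_{j>n}\int qf_j^2\,dx\le Mn^{-1/M}$ for all $n\ge1$. For large $M$, this set contains any given rule with categorical extra features, and any of the smooth-boundary rules above. Put

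$$\varepsilon=\mathbb E\|\hat\eta_S-\eta_S\|_{L^1(\mathcal P_S)}+\mathbb E\|\hat q\hat p-qp\|_{L^1(dx\otimes\nu)}+N_s^{-1/2}.$$

**Theorem 3.** *Let $\beta>\beta^*$. The following holds for almost every design. Suppose that $f\in\mathcal F_M^\circ$, that $\Delta_f>0$ on the closed support of $q$, and that $\lambda\in[1/M,M]$. Then Algorithm 1, run over $\mathcal F_M^\circ$, satisfies*

$$\mathbb E\,\mathcal P_T\big(Y\ne\mathbf 1\{\hat f>\tfrac12\}\big)-\mathcal P_T\big(Y\ne\mathbf 1\{f>\tfrac12\}\big)\le C\varepsilon^{\kappa'}.$$

*The constants $C$ and $\kappa'>0$ do not depend on $\mathcal T$ or on the sample sizes.*

Each term of $\varepsilon$ concerns one domain only. Suppose that the source features are Euclidean and that $\mathcal Z$ is finite or a cube. Nearest-neighbor regression (Stone, 1977) and histogram density estimation then give $\varepsilon\to0$ for every $\mathcal T$. If the two preliminary estimates converge at polynomial rates, so does the target risk.

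For a deterministic rule covered by the theorem, the target error therefore tends to zero. In contrast, every classifier that uses only the common features has error at least $\int q\min(\eta_f,1-\eta_f)\,dx>0$.

## 5 Conclusion

For $\gamma>(d+1)(d+2)/2$, we found the smoothness threshold above which extra features generically identify the target rule under an arbitrary invertible shift. Only the distribution of the posterior has to be transferred from the source domain.

The results are information-theoretic. The exponents $\kappa$ and $\kappa'$ given by the proofs are very small, and the minimization in Algorithm 1 is not known to be tractable. We do not analyze the alternating iterations of JDOT. The case $\beta=\beta^*$ and the case of smaller $\gamma$ remain open. Theorem 2 uses noisy rules that ignore the extra features in some regions, so the thresholds for the subclasses in Theorem 1(ii) and (iii) could be lower.

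## Appendix A: Proofs

### A.1 Preliminaries

The constants $C,c>0$ may depend on the fixed parameters, on $q$ and on $M$. Since the classes increase with $M$, we may take $M$ to be an integer with $M\ge\|p\|$. The meaning of "sufficiently large" or "sufficiently small" may also depend on $p$.

The space $H^\gamma$ is an algebra and embeds in $C^{d+1}$. Let $\Pi_\ell$ be the Fourier projection onto the frequencies $|k|\le\ell$. For $i=0,1$,

$$\|g-\Pi_\ell g\|_2\le C\ell^{-s}\|g\|_{H^s},\qquad \|g-\Pi_\ell g\|_{C^i}\le C\ell^{\,i+d/2-\gamma}\|g\|_{H^\gamma}.\tag{A1}$$

We also use Bernstein's inequality: $\|\nabla u\|_\infty\le C\ell\|u\|_\infty$ for trigonometric polynomials of degree at most $2\ell$.

For $\beta>\gamma$, let $\mathcal B_M\supset\mathcal F_M$ be the set of all sequences $g=(g_j)_{j\ge0}$ with $\|g_j\|_{H^\beta}\le M(1+j)^{A_0}$. Put

$$\eta_g=g_0+\sum_{j\ge1}g_jp_j,\qquad \|g\|_\circ=\sup_{j\ge0}(1+j)^{-A}\|g_j\|_\infty.$$

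This agrees with (1). We have $\|\eta_g\|_{H^\gamma}\le C$ and $\|\eta_g\|_\infty\le C\|g\|_\circ$. Also, $\|\omega_jg_j\|_{C^1}\le C(1+j)^{-2}$. Hence $\Delta_g$ is $C$-Lipschitz, and the supremum that defines it is attained.

**Lemma 1.** *Every subset of $\mathcal B_M$ contains a $\tau$-net for $\|\cdot\|_\circ$ with at most $\exp(C\tau^{-d/\beta})$ elements. Every subset of a fixed ball of $H^\gamma$ contains a $\tau$-net for $\|\cdot\|_\infty$ with at most $\exp(C\tau^{-d/\gamma})$ elements.*

*Proof.* For $s>d/2$, a ball of radius $R$ in $H^s$ is covered by $\exp(C(R/\tau)^{d/s})$ uniform balls of radius $\tau$ (Birman and Solomjak, 1967; Edmunds and Triebel, 1996). Apply this to each coordinate and use $\sum_j(1+j)^{-(A-A_0)d/\beta}<\infty$. Moving the centers into the subset at most doubles the radius. ∎

**Lemma 2.** *Let $\|u\|_{C^{d+1}}\le C$ and $0<\delta<1$.*

*(a) The set of numbers within distance $\delta^2$ of $u(\{|\nabla u|\le\delta\})$ has measure at most $C\delta^{1/d}$.*

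*(b) Let $J$ be an interval, let $\Sigma_t=\{|u-t|\le2/\xi\}$, and suppose that $|\nabla u|\ge\delta$ on $\Sigma_t$ for all $t\in J$. Then*

$$|\Sigma_t|\le\frac{C}{\delta^2\xi}\quad(t\in J),\qquad \Big\|\int_{\Sigma_t}|g|\,dx\Big\|_{L^2(J)}\le\frac{C}{\delta\xi}\|g\|_2.$$

*Proof.* (a) We use the quantitative Sard theorem (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 9). For a real function bounded in $C^k$ and $0<\rho<1$, it covers $u(\{|\nabla u|\le\delta\})$ by $C(\rho^{-d/k}+\delta\rho^{-1-(d-1)/k})$ intervals of length $\rho$. With $k=d+1$ and $\rho=\delta^{1+1/d}\ge\delta^2$, there are at most $C/\delta$ intervals, which proves (a).

(b) Divide the torus into $C\delta^{-d}$ cubes of side at most $c\delta$. On each cube that meets $\Sigma_t$, some partial derivative of $u$ has absolute value at least $c\delta$ throughout. The cube therefore contributes at most $C\delta^{d-2}/\xi$ to $|\Sigma_t|$. For the second bound, use $(\int_{\Sigma_t}|g|)^2\le|\Sigma_t|\int_{\Sigma_t}g^2$ and integrate over $t$. Each $x$ belongs to $\Sigma_t$ for a set of $t$ of length $4/\xi$. ∎

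**Lemma 3.** *Let $0<\delta\le1\le\ell$, and let $u,g,\Psi$ be smooth, with $\Psi$ bounded. On the support of $g$, suppose that $|\partial^\alpha g|\le C_\alpha\ell^{|\alpha|}$ for all $\alpha$ and $|\partial^\alpha u|\le C_\alpha\ell^{|\alpha|-1}$ for $\alpha\ne0$. Suppose also that $|\nabla u|\ge\delta$ at the points of this support where $\xi(u-t)\in\operatorname{supp}\Psi$. Then*

$$\Big|\int g\,\Psi^{(n)}(\xi(u-t))\,dx\Big|\le C_n\|\Psi\|_\infty\Big(\frac{\ell}{\xi\delta^2}\Big)^n.$$

*Proof.* Let $V=\nabla u/|\nabla u|^2$ and $Dg=\operatorname{div}(gV)$. After $n$ integrations by parts, the integral equals $(-\xi)^{-n}\int (D^ng)\Psi(\xi(u-t))\,dx$. On the relevant set, $|\partial^\alpha V|\le C_\alpha\delta^{-1-|\alpha|}\ell^{|\alpha|}$. Hence $|D^ng|\le C_n\ell^n\delta^{-2n}$ there. ∎

**Lemma 4.** *Let $\mathsf Q\neq0$ be a linear map from a Euclidean space to a Hilbert space, and let $\mathsf n$ be standard Gaussian. For every vector $b$,*

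$$\Pr\big(\|b+\mathsf Q\mathsf n\|\le\tfrac12\|\mathsf Q\|_{HS}\big)\le e^{-\rho/5},\qquad\rho=\|\mathsf Q\|_{HS}^2/\|\mathsf Q\|_{op}^2.$$

*Proof.* Let $a_i\le a=\|\mathsf Q\|_{op}$ be the singular values. Gaussian integration gives

$$\mathbb E\exp\big(-\|b+\mathsf Q\mathsf n\|^2/(2a^2)\big)\le\prod_i(1+a_i^2/a^2)^{-1/2}\le2^{-\rho/2}.$$

By Markov's inequality, the probability is at most $e^{\rho/8}2^{-\rho/2}\le e^{-\rho/5}$. ∎

We now define the random element used for prevalence. Let $(e_k)_{k\in\mathbb Z^d}$ be the real orthonormal trigonometric basis, in which $e_{k},e_{-k}$ are the cosine and sine of frequency $k\neq0$. Let $\mathsf n_{jk}$ be independent standard Gaussians, and set

$$s_k=\frac{(1+|k|)^{-\gamma-d/2}}{\log(2+|k|)},\qquad G_j=\sum_ks_k\mathsf n_{jk}e_k,\qquad G=(\omega_jG_j)_{j\ge1}.$$

Then $\mathbb E\|G_j\|_{H^\gamma}^2$ is a finite constant, so $\mathbb E\|G\|<\infty$.

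In the next two subsections, probabilities refer to $p=p^0+G$, where $p^0\in\mathcal D$ is arbitrary. Each subsection shows that, almost surely, finitely many inequalities hold at each sufficiently large scale. These inequalities are continuous in $p$ and do not involve $p^0$. They therefore define a prevalent Borel set. We intersect these sets over all integers $M$.

### A.2 Recovery of the Rule from the Posterior Function

**Proposition 1.** *Let $\beta>\gamma$. There is $C_1=C_1(\gamma,\beta)\ge1$ such that the following holds for almost every design, every $M$ and all sufficiently small $a>0$. If $g\in\mathcal B_M$ and $\Delta_g(x_0)\ge a$, then*

$$\max_{|x-x_0|\le a^2}|\eta_g(x)|\ge a^{C_1}.$$

*Proof.* Choose $\epsilon>0$ with $(\gamma+3\epsilon)/\beta<1-2\epsilon$. For each integer $m$, fix a net of $\mathcal B_M$ of precision $m^{-\gamma-3\epsilon}$. For a point $y$ of the grid $m^{-1}\mathbb Z^d/\mathbb Z^d$, let $\Lambda_y$ be the set of grid points within $m^{-2\epsilon}/2$ of $y$. Then $|\Lambda_y|\ge cm^{d(1-2\epsilon)}$.

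Call a pair $(g^*,y)$, with $g^*$ in the net, *active* if there is $j\ge1$ with $\omega_j|g_j^*|\ge m^{-\epsilon}/2$ on $\Lambda_y$.

The covariance of $G_j$ is $\sum_ks_k^2e^{2\pi ik\cdot(x-x')}$. Keeping only the terms $k\in\{0,\dots,m-1\}^d$ shows that its covariance matrix on the grid is at least $cm^{-2\gamma}(\log m)^{-2}I$.

For an active pair, condition on all $G_i$ with $i\ne j$. The vector $(\eta_{g^*}(x))_{x\in\Lambda_y}$ is then Gaussian, with covariance at least $cm^{-2\gamma-2\epsilon}(\log m)^{-2}I$. Bounding its density gives, for large $m$,

$$\Pr\Big(\max_{\Lambda_y}|\eta_{g^*}|\le2m^{-\gamma-2\epsilon}\Big)\le(Cm^{-\epsilon}\log m)^{|\Lambda_y|}\le\exp(-cm^{d(1-2\epsilon)}).$$

There are at most $m^d\exp(Cm^{d(\gamma+3\epsilon)/\beta})$ pairs. By the Borel–Cantelli lemma, almost surely and for all large $m$, the maximum exceeds $2m^{-\gamma-2\epsilon}$ for every active pair.

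Given $g$, $x_0$ and small $a$, put $m=\lceil a^{-1/\epsilon}\rceil$. Choose $g^*$ and $y$ nearest to $g$ and $x_0$. The uniform Lipschitz bound shows that this pair is active, and $\Lambda_y$ lies within $a^2$ of $x_0$. Therefore

$$\max_{\Lambda_y}|\eta_g|\ge2m^{-\gamma-2\epsilon}-Cm^{-\gamma-3\epsilon}\ge a^{(\gamma+3\epsilon)/\epsilon}.\qquad∎$$

We record two consequences.

First, apply Proposition 1 to $g=f-\eta_f(x_0)$. For small $a$,

$$\Delta_f(x_0)\ge a\ \Longrightarrow\ \eta_f(\{|x-x_0|\le a^2\})\text{ contains an interval of length }a^{C_1}.\tag{A2}$$

Second, for $g\in\mathcal B_M$ and small $a$,

$$|g|_{x_0}\ge a\ \Longrightarrow\ \max_{|x-x_0|\le a^2}|\eta_g(x)|\ge a^{4C_1}.\tag{A3}$$

If $\Delta_g(x_0)\ge a^4$, then (A3) follows from Proposition 1. Otherwise $|g_0(x_0)|\ge a$. Since $A\ge A_0+1$,

$$|g_j|\le\min\{(1+j)^{A+2}\Delta_g,\ C(1+j)^{A_0}\}\le C(1+j)^A\Delta_g^{1/3}\qquad(j\ge1).$$

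Hence $|\eta_g(x_0)|\ge a-Ca^{4/3}\ge a/2$, which proves (A3).

### A.3 Recovery of the Posterior Function from Its Distribution

Let $\beta>\beta^*$. For $f,\tilde f\in\mathcal F_M$ and $\lambda,\tilde\lambda\in[1/M,M]$, write

$$v=h_\lambda(\eta_f),\qquad\tilde v=h_{\tilde\lambda}(\eta_{\tilde f}),\qquad W=W_1(\mu_{f,\lambda},\mu_{\tilde f,\tilde\lambda})\le1.$$

The normalizing constants $\zeta,\tilde\zeta$ of (2) lie in $[1/M,M]$.

**Proposition 2.** *There is $\theta=\theta(d,\gamma,\beta)>0$ such that the following holds for almost every design, every $M$ and all sufficiently large integers $\xi$, uniformly in $f,\tilde f,\lambda,\tilde\lambda$. Put $\delta=\xi^{-\theta}$. Suppose that a point $x_1$ and the level $t_1=v(x_1)$ satisfy*

- *$\min\{q,\Delta_f,|v-\tilde v|\}(x_1)\ge\delta$;*
- *$|\nabla v|\ge\delta$ on $\{|v-t_1|\le\delta^2\}$, and $|\nabla\tilde v|\ge\delta$ on $\{|\tilde v-t_1|\le\delta^2\}$.*

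*Then $W\ge\xi^{-\beta^*-2}$.*

*Proof.* Set

$$\sigma=\min\{\beta-\beta^*,\tfrac12\},\quad\Gamma=\gamma+\tfrac d2+1,\quad\epsilon=\frac{\sigma}{8\Gamma(d+1)},\quad\theta=\frac{\epsilon}{2d+10},$$

$$\ell=\xi^{1-\epsilon},\qquad L=\xi^{1+\epsilon},\qquad\tau=\xi^{-(d+2)/2}.$$

Fix an integer $n\ge2\Gamma/\epsilon$ and a nonzero real $\Psi\in C_c^\infty(-1,1)$. Let $\Phi=\Psi^{(n)}$, and define

$$\phi_t(s)=\zeta\,w_\lambda(s)\,\Phi\big(\xi(h_\lambda(s)-t)\big).$$

By (2),

$$\int\Phi(\xi(s-t))\,d\mu_{f,\lambda}(s)=\int q\,\phi_t(\eta_f)\,dx.\tag{A4}$$

For $s\in[-1/\xi,1+1/\xi]$, each derivative of $\phi_t(s)$ of total order $i$ in $(s,\zeta,\lambda)$ is $O(\xi^i)$. It vanishes unless $|h_\lambda(s)-t|\le1/\xi$.

We will approximate (A4) by a statistic of the form

$$\mathsf S[u,f,\zeta,\lambda](t)=\int(q-\Pi_\ell q)\,\phi_t(u)\,dx+\int q\,\phi_t'(u)\,R_f\,dx,$$

where

$$R_f=\sum_{j\ge1}f_j\,(p_j-\Pi_\ell p_j).$$

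For fixed arguments, $\mathsf S$ is affine and continuous in $p$. Steps 1 and 2 separate these statistics on a finite net. Steps 3 and 4 control the approximation.

**Step 1: a deterministic net.** Let $\mathcal U$ be the set of real trigonometric polynomials of degree at most $2\ell$ with values in $[-1/\xi,1+1/\xi]$ and $H^\gamma$ norm at most $K$. The constant $K=K(M)$ is chosen in Step 3. Fix $\tau$-nets of $\mathcal U$, $\mathcal F_M$ and $[1/M,M]^2$.

A *configuration* consists of two tuples $(u,f,\zeta,\lambda)$ and $(\tilde u,\tilde f,\tilde\zeta,\tilde\lambda)$ from these nets, and a level $t_0\in\xi^{-1}\mathbb Z\cap[0,1]$. By Lemma 1 and the assumption on $\gamma$, the number of configurations is at most

$$\xi^C\exp(C\tau^{-d/\gamma})\le\exp(C\xi^{d/(d+1)}).\tag{A5}$$

Put $y=h_\lambda(u)$, $\tilde y=h_{\tilde\lambda}(\tilde u)$ and $J=[t_0-\delta^2/4,t_0+\delta^2/4]$. Call the configuration *active* if the following hold.

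(a) $|\nabla y|\ge\delta/2$ on $\{|y-t_0|\le\delta^2/2\}$, and the same is true of $\tilde y$.

(b) For some $x_1$ and $j\ge1$, we have $|y(x_1)-t_0|\le2/\xi$, and each of $q$, $\omega_j|f_j|$ and $|y-\tilde y|$ is at least $\delta/2$ at $x_1$.

**Step 2: separation on the net.** We claim that, almost surely and for all large $\xi$, the statistics $\mathsf S,\tilde{\mathsf S}$ of every active configuration satisfy

$$\|\mathsf S-\tilde{\mathsf S}\|_{L^2(J)}\ge\tfrac12\xi^{-\beta^*-\Gamma\epsilon}.\tag{A6}$$

Fix an active configuration, with $j$ as in (b). Condition on all Gaussian variables except $\mathsf n=(\mathsf n_{jk})_{\ell<|k|\le L}$. Then $\mathsf S-\tilde{\mathsf S}=b+\mathsf Q\mathsf n$ for a fixed $b\in L^2(J)$, where

$$(\mathsf Q\mathsf n)(t)=\sum_{\ell<|k|\le L}s_k\mathsf n_{jk}\int K_te_k\,dx,\qquad K_t=q\,\omega_j\big(f_j\phi_t'(u)-\tilde f_j\tilde\phi_t'(\tilde u)\big).$$

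We have $|K_t|\le C\xi$ and $|\nabla K_t|\le C\xi^2$. By (a) and Lemma 2(b), the support of $K_t$ has volume at most $C\delta^{-2}\xi^{-1}$, and

$$\|\mathsf Q\|_{op}\le C\delta^{-1}\ell^{-\gamma-d/2}\le\xi^{-\beta^*-1/2+\Gamma\epsilon}.\tag{A7}$$

We next bound the Hilbert–Schmidt norm from below. On a ball of radius $c\delta^2$ about $x_1$, the three quantities in (b) are at least $\delta/4$, and $|y-t_0|\le\delta^2/8$. For each $x$ in this ball, the two terms of $K_t(x)$ have disjoint supports in $t$. Moreover, $\int_J\phi_t'(u(x))^2dt\ge c\xi$, because $h_\lambda'\ge c$. Thus

$$\int_J\|K_t\|_2^2\,dt\ge c\,\delta^{2d+4}\xi.\tag{A8}$$

Most of this energy lies at frequencies $\ell<|k|\le L$. For the high frequencies,

$$\|K_t-\Pi_LK_t\|_2^2\le CL^{-2}\|\nabla K_t\|_2^2\le C\delta^{-2}\xi^{1-2\epsilon}.$$

For the low frequencies, put $U=q\,\omega_jf_j\nabla u/|\nabla u|^2$. Then

$$q\,\omega_jf_j\,\phi_t'(u)=\operatorname{div}(\phi_t(u)U)-\phi_t(u)\operatorname{div}U,$$

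and $|U|+|\operatorname{div}U|\le C\delta^{-2}$ on the support of $\phi_t(u)$. The same argument applies to the second term of $K_t$. Hence

$$\|\Pi_\ell K_t\|_2^2\le C\ell^2\delta^{-4}\cdot\delta^{-2}\xi^{-1}=C\delta^{-6}\xi^{1-2\epsilon}.$$

Since $\xi^{-2\epsilon}=\delta^{4d+20}$, both contributions are negligible compared with (A8). It follows that

$$\|\mathsf Q\|_{HS}^2\ge c\,\delta^{2d+4}\xi\,L^{-2\gamma-d}(\log\xi)^{-2}\ge\xi^{-2\beta^*-2\Gamma\epsilon}.\tag{A9}$$

By (A7), (A9) and Lemma 4, inequality (A6) fails with probability at most $\exp(-\xi^{1-4\Gamma\epsilon}/5)$. Because $1-4\Gamma\epsilon>d/(d+1)$, the claim follows from (A5) and the Borel–Cantelli lemma.

**Step 3: linearization.** Return to the rules and parameters in the statement. Define

$$u=\Pi_\ell f_0+\sum_{j\ge1}\Pi_\ell f_j\,\Pi_\ell p_j,\qquad E=f_0-\Pi_\ell f_0+\sum_{j\ge1}(f_j-\Pi_\ell f_j)\,\Pi_\ell p_j.$$

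Then $\eta_f=u+R_f+E$. The algebra property gives $\|u\|_{H^\gamma}\le K$ for a constant $K(M)$, which is the constant used in Step 1. By (A1) and $\gamma-d/2>5/2$,

$$\|R_f\|_2\le C\ell^{-\gamma},\qquad\|E\|_2\le C\ell^{-\beta^*-\sigma},$$

$$\|\eta_f-u\|_\infty\le C\ell^{d/2-\gamma}\le C\xi^{-2},\qquad\|\eta_f-u\|_{C^1}\le C\xi^{-1}.$$

In particular, $u\in\mathcal U$ for large $\xi$.

Let $t_0$ be a multiple of $1/\xi$ nearest to $t_1$, and let $J$ be as in Step 1. For $t\in J$, Lemma 2(b) applies to $\Sigma_t=\{|v-t|\le2/\xi\}$. Taylor's formula gives

$$\int q\,\phi_t(\eta_f)\,dx-\mathsf S[u,f,\zeta,\lambda](t)=\int\Pi_\ell q\;\phi_t(u)\,dx+\int q\,\phi_t'(u)E\,dx+O\Big(\xi^2\int_{\Sigma_t}(\eta_f-u)^2dx\Big).$$

Apply Lemma 3 to the first term on the right, with phase $h_\lambda(u)$ and amplitude $\zeta w_\lambda(u)\Pi_\ell q$. Bernstein's inequality supplies the derivative bounds, and the phase has gradient at least $\delta/2$ on the relevant set. The term is therefore $O(\xi^{-n(\epsilon-2\theta)})=O(\xi^{-\Gamma})$.

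By Lemma 2(b), the other two terms have $L^2(J)$ norms at most

$$C\delta^{-1}\ell^{-\beta^*-\sigma}\qquad\text{and}\qquad C\delta^{-1}\xi\,\ell^{d/2-2\gamma}.\tag{A10}$$

**Step 4: passage to the net.** Replace $(u,f,\zeta,\lambda)$ by nearest net elements, marked by stars. By Bernstein's inequality, $h_{\lambda^*}(u^*)$ is within $C\xi^{-3/2}$ of $v$ uniformly, and within $C\xi^{-1/2}$ in $C^1$. Also,

$$\omega_j\|f_j-f_j^*\|_\infty\le\tau,\qquad\|R_f-R_{f^*}\|_2\le C\tau\ell^{-\gamma}.$$

Do the same for the second rule. The hypotheses of the proposition imply that the resulting configuration is active.

The replacement changes $\mathsf S(t)$ by at most

$$C\int_{\Sigma_t}\big(\xi\tau|q-\Pi_\ell q|+\xi^2\tau|R_f|+\xi|R_f-R_{f^*}|\big)\,dx.$$

By Lemma 2(b), the $L^2(J)$ norm of this change is at most

$$C\delta^{-1}\xi\tau\ell^{-\gamma}.\tag{A11}$$

Since $\gamma\ge d+1$ and $\sigma\le1/2$, each of the bounds $\xi^{-\Gamma}$, (A10) and (A11) is at most

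$$C\xi^{-\beta^*-\sigma+3\Gamma\epsilon}\le C\xi^{-\beta^*-\sigma/2}.$$

The same bounds hold for the second rule. They are negligible compared with (A6), because $\Gamma\epsilon\le\sigma/16$. By (A4),

$$\tfrac14\xi^{-\beta^*-\Gamma\epsilon}\le\Big\|\int\Phi(\xi(s-t))\,d(\mu_{f,\lambda}-\mu_{\tilde f,\tilde\lambda})(s)\Big\|_{L^2(J)}\le C\xi W.$$

This proves the proposition. ∎

### A.4 Proof of Theorem 1

Fix a design for which Propositions 1 and 2 hold. Constants may now depend on it. We first show that, for some $\kappa_1=\kappa_1(d,\gamma,\beta)\in(0,1]$,

$$\min\{q,\Delta_f,|v-\tilde v|\}\le CW^{\kappa_1}\quad\text{everywhere.}\tag{A12}$$

Suppose that the minimum is at least $a$ at $x_0$, where $a$ is small. It is then at least $a/2$ on the ball $B$ of radius $a^2$ about $x_0$. By (A2), $v(B)$ contains an interval of length $ca^{C_1}$.

Take $\xi=\lceil a^{-d(C_1+1)/\theta}\rceil$ and $\delta=\xi^{-\theta}$. The sets of Lemma 2(a) for $v$ and $\tilde v$ have total measure at most $Ca^{C_1+1}$. Hence there is $x_1\in B$ with $v(x_1)$ outside both sets. Proposition 2 applies at $x_1$ and gives $W\ge\xi^{-\beta^*-2}$, which is at least a fixed power of $a$. Since the left-hand side of (A12) is bounded, this proves (A12).

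**Part (i).** Here $v-\tilde v=\eta_{f-\tilde f}$. Suppose that the minimum in (i) is at least $a$ at $x_0$, with $a$ small. By (A3), there is a point within $a^2$ of $x_0$ where $|v-\tilde v|\ge a^{4C_1}$. At that point, $q$ and $\Delta_f$ are at least $a/2$. Thus (A12) gives $a^{4C_1}\le CW^{\kappa_1}$.

**Recovery of $\lambda$.** For the other two parts we need the following inequality. If $\Delta_f>0$ somewhere in $\{q>0\}$, then

$$|\lambda-\tilde\lambda|^2\le C_f\Big(W+\int q\,|v-\tilde v|\,dx\Big).\tag{A13}$$

To prove it, note that $w_\lambda(\eta_f)=1/w_{1/\lambda}(v)$. Let $D=\zeta w_{1/\tilde\lambda}-\tilde\zeta w_{1/\lambda}$, which is an affine function. Apply (2) to both measures with the Lipschitz test function $\varphi=w_{1/\lambda}w_{1/\tilde\lambda}D$, and then replace $\tilde v$ by $v$. This gives

$$\int q\,D(v)^2dx\le CW+C\int q\,|v-\tilde v|\,dx.$$

By (A2), $\eta_f$ has positive variance under $q$. The variance of $v$ is therefore bounded below uniformly in $\lambda$. Hence the left-hand side is at least $c_f(D(0)^2+D(1)^2)$. Since $D(0)=\zeta-\tilde\zeta$ and $D(1)=\zeta/\tilde\lambda-\tilde\zeta/\lambda$, we obtain (A13).

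**Part (ii).** Take $M$ large enough for both rules and both values of $\lambda$. We have $W=0$. Applying (A12) in both orders shows that $v=\tilde v$ wherever $q>0$ and $\Delta_f+\Delta_{\tilde f}>0$. At almost every other point of $\{q>0\}$, both $v$ and $\tilde v$ lie in $\{0,1\}$.

The continuous function $v-\tilde v$ is thus integer-valued on the connected open set $\{q>0\}$, so it is constant there. The constant cannot be $\pm1$, because the two posterior distributions agree. Hence $v=\tilde v$ on $\{q>0\}$.

If $\Delta_f$ and $\Delta_{\tilde f}$ both vanish on this set, then $f=v=\tilde v=\tilde f$ almost surely. Otherwise (A13) gives $\lambda=\tilde\lambda$, after exchanging the rules if necessary. Then $\eta_{f-\tilde f}=0$ on $\{q>0\}$, and (A3) gives $f=\tilde f$ almost surely.

**Part (iii).** By compactness, $\Delta_f$ is bounded below on the support of $q$. Hence (A12) gives $\min\{q,|v-\tilde v|\}\le CW^{\kappa_1}$, and therefore $\int q|v-\tilde v|\,dx\le CW^{\kappa_1}$. By (A13), $|\lambda-\tilde\lambda|\le CW^{\kappa_1/2}$. It follows that

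$$\min\{q,|\eta_{f-\tilde f}|\}\le CW^{\kappa_1/2}.$$

Using (A3) as in part (i), we obtain $\min\{q(x),|f-\tilde f|_x\}\le CW^{\kappa_1/(8C_1)}$. Both entries are bounded, so their product satisfies a bound of the same form. Integration proves (iii).

All three parts hold with $\kappa=\kappa_1/(8C_1)$. ∎

### A.5 Proof of Theorem 2

**The first rule.** Choose coordinates and $0<r\le1/16$ so that $q>0$ on $\{|x|\le4r\}$. For $|y|<r/8$, put

$$u_y(x)=\tfrac12+|x-y|^2-\tfrac94r^2\qquad(|x|\le4r).$$

Extend $u_y$ smoothly to the torus with values in $[1/4,3/4]$. Let $0\le b\le1$ be smooth, supported in $\{r<|x|<2r\}$, and equal to one on $\{5r/4\le|x|\le7r/4\}$. Define

$$f(x,z)=u_y(x)+\epsilon_0b(x)\psi_1(z),\qquad g=\epsilon_0bp_1,$$

so that $\eta_f=u_y+g$. Choose $\epsilon_0>0$, independently of $y$, so that

$$\epsilon_0\|\psi_1\|_\infty\le\tfrac14,\qquad\|g\|_\infty\le r^2/4,\qquad\|\nabla g\|_\infty\le r/8.$$

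Then $f$ is a rule for every $\beta$. We give it the identity shift.

If $d=1$, then $\beta<\gamma$, and we take $\tilde f=\eta_f$ with the identity shift. In the next three paragraphs, let $d\ge2$. We may assume $\gamma<\beta<\beta^*$.

**Smoothness of the posterior distribution.** Let $\chi\ge0$ be smooth, supported in $\{r/4<|x|<4r\}$, and equal to one on $\{r/3\le|x|\le7r/2\}$. On its support, the derivative of $\eta_f$ along rays from $y$ is at least $r/8$. The pushforward of $\chi q\,dx$ under $\eta_f$ has Fourier transform

$$m_y(\xi)=\int\chi q\,e^{i\xi(u_y+g)}dx.$$

Choose $\epsilon\in(0,1)$ with $\beta<\gamma(1-\epsilon)+(d-1)/2$. For large $\xi$, put $\ell=\xi^{1-\epsilon}$ and write

$$\chi q\,e^{i\xi g}=\chi\,\Pi_\ell q\;e^{i\xi\Pi_\ell g}+E_\xi.$$

By (A1), $\|E_\xi\|_2\le C\xi\ell^{-\gamma}$. Lemma 3, with $\Psi(s)=e^{is}$, shows that the first term contributes $O(\xi^{-N})$ to $m_y(\xi)$ for every $N$, uniformly in $y$. The contribution of the second term has modulus

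$$\Big|\int E_\xi(x)\,e^{i\xi|x|^2}e^{-2i\xi y\cdot x}\,dx\Big|.$$

Since $E_\xi$ does not depend on $y$, Plancherel's theorem in $y$ gives

$$\int_{|y|<r/8}|m_y(\xi)|^2dy\le C\xi^{2-d-2\gamma(1-\epsilon)}.$$

Multiply by $\xi^{2\beta-2}$ and integrate over large $\xi$. The result is finite by the choice of $\epsilon$. Hence, for almost every $y$, the pushforward has a density $\rho\in H^{\beta-1}(\mathbb R)$. The same argument with $g=0$ shows that the pushforward under $u_y$ has a density $\rho_0\in H^{\beta-1}(\mathbb R)$ for almost every $y$. Fix a $y$ with both properties.

**The second rule.** Let $U=\{r/2\le|x-y|\le3r\}$ and $I=u_y(U)$. We have $\chi=1$ near $U$, and the support of $g$ lies in the interior of $U$. By radial monotonicity, both $\eta_f^{-1}(I)$ and $u_y^{-1}(I)$ meet the support of $\chi$ exactly in $U$. Thus $\rho$ and $\rho_0$ are positive on $I$, agree near its endpoints, and have the same integral over $I$.

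Let $F$ and $F_0$ be their primitives that vanish at the left endpoint of $I$. Then $H=F^{-1}\circ F_0$ is an increasing diffeomorphism of $I$ that equals the identity near the endpoints. One-dimensional $H^\beta$ diffeomorphisms are closed under composition and inversion for $\beta>3/2$ (Inci et al., 2013), so $H\in H^\beta(I)$.

Define $\tilde f=H(u_y)$ on $U$ and $\tilde f=u_y$ elsewhere. This function does not depend on $z$. It belongs to $H^\beta(\mathbb T^d)$, because $u_y$ is a smooth radial coordinate near $U$. By construction, $\tilde f$ and $\eta_f$ have the same distribution under $q\mathbf 1_U\,dx$.

**The second shift.** Let $\vartheta(x)=(x-y)/|x-y|$. The maps $(\eta_f,\vartheta)$ and $(\tilde f,\vartheta)$ are $C^1$ diffeomorphisms from $U$ onto $I\times S^{d-1}$. They send $q\mathbf 1_U\,dx$ to measures with positive densities and the same first marginal.

Apply successive conditional distribution functions to the angular coordinates (Rosenblatt, 1952). This turns each of the two measures into $\rho(t)\,dt\otimes\mathrm{Unif}[0,1]^{d-1}$, bijectively up to null sets and without changing the first coordinate. Composing one transformation with the inverse of the other gives a $q$-preserving bijection $\tilde{\mathcal T}$ of $U$, up to null sets, with $\eta_f\circ\tilde{\mathcal T}=\tilde f$. Extend it by the identity.

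The source generated by $\tilde f$ and $(\tilde{\mathcal T},1)$ has feature density $q$ and posterior $\eta_f$. It therefore equals the first source.

**The Bayes classifiers differ.** Let $d\ge1$. We have $\eta_f<1/2$ on $\{|x|=5r/4\}$ and $\eta_f>1/2$ on $\{|x|=7r/4\}$. Hence there is $x_0$ with $b(x_0)=1$ and $\eta_f(x_0)=1/2$. At this point,

$$f(x_0,z)-\tfrac12=\epsilon_0\big(\psi_1(z)-p_1(x_0)\big).$$

The number $p_1(x_0)$ is the mean of the nonconstant function $\psi_1$ under the positive density $p(\cdot\mid x_0)$. Thus $f(x,\cdot)-1/2$ takes both signs with positive probability at $x_0$, and also at all nearby $x$. Near $x_0$ we have $\nabla\tilde f\ne0$, so $\tilde f\ne1/2$ almost everywhere there. Therefore the event $\Omega=\{(f-\frac12)(\tilde f-\frac12)<0\}$ has positive probability.

For any classifier, the two excess risks sum to at least

$$\mathbb E\big[\mathbf 1_\Omega\min\{|2f-1|,|2\tilde f-1|\}\big]>0.$$

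The data have the same distribution in the two problems, which proves the last assertion. ∎

### A.6 Proof of Theorem 3

Put $\varepsilon_t=\|\hat q\hat p-qp\|_1$. Then $\|\hat q-q\|_1\le\varepsilon_t$. For every rule $g$, the plug-in posterior $\hat\eta_g$ satisfies

$$\int q\,|\hat\eta_g-\eta_g|\,dx\le\iint q\,|\hat p-p|\,d\nu\,dx\le2\varepsilon_t.$$

Take a 1-Lipschitz $\varphi$ with $\varphi(0)=0$ in (2). Both integrals there involve bounded Lipschitz functions of the posterior, and the normalizing integral is at least $1/M$. Hence $W_1(\hat\mu_{g,\lambda'},\mu_{g,\lambda'})\le C\varepsilon_t$, uniformly in $g$ and $\lambda'\in[1/M,M]$.

On $[0,1]$, the distance $W_1$ is the $L^1$ distance between distribution functions. Sample splitting therefore gives

$$\mathbb EW_1(\hat\mu_S,\mu_{f,\lambda})\le\mathbb E\|\hat\eta_S-\eta_S\|_{L^1(\mathcal P_S)}+CN_s^{-1/2}.$$

The true pair $(f,\lambda)$ is feasible in Algorithm 1. By the triangle inequality, $\mathbb EW_1(\mu_{\hat f,\hat\lambda},\mu_{f,\lambda})\le C\varepsilon$. Theorem 1(iii) and Jensen's inequality now give

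$$\mathbb E\int q(x)\,|\hat f-f|_x\,dx\le C\varepsilon^\kappa.$$

Split the expansion of $\hat f-f$ at index $n$, and use the tail bound that defines $\mathcal F_M^\circ$. For every $n\ge1$,

$$\mathbb E\iint q\,|\hat f-f|\,d\nu\,dx\le C\big(n^{A+3}\varepsilon^\kappa+n^{-1/(2M)}\big).$$

The expected excess risk of the plug-in classifier is at most $2\sup_{x,z}p(z\mid x)$ times the left-hand side. Choosing $n$ to balance the two terms proves the theorem with $\kappa'=\kappa/(1+2M(A+3))$. ∎

## References

Aritake, T. and Hino, H. (2022). Unsupervised domain adaptation for extra features in the target domain using optimal transport. arXiv:2209.04594.

Ben-David, S., Lu, T., Luu, T., and Pál, D. (2010). Impossibility theorems for domain adaptation. *AISTATS*.

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2.

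Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44.

Courty, N., Flamary, R., Habrard, A., and Rakotomamonjy, A. (2017). Joint distribution optimal transportation for domain adaptation. *NeurIPS*.

Cross, P. J. and Manski, C. F. (2002). Regressions, short and long. *Econometrica*, 70.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

D'Haultfœuille, X., Gaillac, C., and Maurel, A. (2022). Partially linear models under data combination. arXiv:2204.05175.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

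Gulrajani, I. and Hashimoto, T. (2022). Identifiability conditions for domain adaptation. *ICML*.

Hunt, B. R. and Kaloshin, V. Y. (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 12.

Hunt, B. R., Sauer, T., and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 27.

Inci, H., Kappeler, T., and Topalov, P. (2013). On the regularity of the composition of diffeomorphisms. *Memoirs of the AMS*, 226.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, 15.

Kong, L., Xie, S., Yao, W., Zheng, Y., Chen, G., Stojanov, P., Akinwande, V., and Zhang, K. (2022). Partial identifiability for domain adaptation. *ICML*; arXiv:2306.06510.

Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.

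Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science*, 25.

Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 102.

Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23.

Sauer, T., Yorke, J. A., and Casdagli, M. (1991). Embedology. *Journal of Statistical Physics*, 65.

Shrestha, S., Timilsina, S., Nguyen, H.-S., and Fu, X. (2026). Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5.

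Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

Zhang, K., Schölkopf, B., Muandet, K., and Wang, Z. (2013). Domain adaptation under target and conditional shift. *ICML*.
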